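\documentclass[11pt, a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[On the Existence of Principal Curves and Surfaces]{On the Existence of Principal Curves and Surfaces: Self-Consistent Hypersurfaces Without Symmetry Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Consider a random data point in $\R^d$ with a density and finite variance. A submanifold is called principal if each of its points is the mean of the data which project onto it. Hastie and Stuetzle asked in 1989 which distributions have principal curves, and how many. In this paper, we prove general existence and multiplicity theorems in codimension one. Every density has a self-consistent set onto which the data project with a $(d-1)$-rectifiable law. If the density is positive and locally Lipschitz, there are infinitely many embedded $C^{1,\alpha}$ principal hypersurfaces, and their mean squared errors tend to zero. One of them has no singularities in $\R^2$ and $\R^3$, and its singular set has dimension at most $d-4$ in higher dimensions. The hypersurfaces are not required to be connected. We obtain them as the zero sets of critical points of the variance among $1$-Lipschitz functions. Their regularity follows from tangent hyperspheres, a monotonicity formula, and a two-point inequality which shows that singular cones are unstable in low dimensions.
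\end{abstract}

\section{Introduction}

Suppose that data are drawn from a probability distribution on $\R^d$. Does some submanifold run through the middle of this distribution? For a finite dataset, Ghojogh, Karray, and Crowley \cite{GKC} describe a hypersurface through all the points, built from small hyperspheres, and they leave out-of-sample data as future work. A distribution with a density cannot lie on a hypersurface, so the statement must change when a dataset is replaced by a distribution. The natural substitute is that every data point is its nearest point on the hypersurface plus noise of conditional mean zero. This is the self-consistency property by which Hastie and Stuetzle \cite{HS} defined principal curves and surfaces, the nonlinear counterparts of principal components.

Hastie and Stuetzle asked which distributions have principal curves and how many there are. Examples are known for spherical and elliptical distributions \cite{HS,TF} and for uniform distributions on rectangles and annuli \cite{DS2}. Minimizing the error does not give existence, since regular principal curves in the plane are never local minima \cite{DS1}. This difficulty led K\'egl, Krzy\.zak, Linder, and Zeger \cite{KKLZ} to minimize the error under a length constraint instead. Their curves exist, but they are not self-consistent unless they contain all the data \cite{DF}. Similarly, Fefferman, Mitter, and Narayanan \cite{FMN} fit submanifolds under bounds on volume and reach, without self-consistency. To our knowledge, no existence theorem for general densities was available, even in the plane.

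Here, we prove such a theorem for hypersurfaces in every dimension. In particular, every positive locally Lipschitz density with finite variance on $\R^2$ or $\R^3$ has a self-consistent curve or surface which is properly embedded, of class $C^{1,\alpha}$, and without boundary. This covers every distribution with finite variance after the addition of Gaussian noise. Unlike in \cite{HS}, our submanifolds are not required to be connected or $C^\infty$.

Several ideas come from earlier work. Alon, Boppana, and Spencer \cite{ABS} maximized the variance of Lipschitz functions on graphs and related the maximizers to distance functions. Bungert, Korolev, and Burger \cite{BKB} studied the associated eigenvalue problem with zero boundary values. We use the needle decomposition of optimal transport \cite{EG,CFM,Kl} and the Lusternik--Schnirelmann min-max principle. The plan of the regularity proof is modeled on the theory of minimal hypersurfaces \cite{Fe,Sim,Sims}, although the estimates are different.

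Section \ref{sec_def} contains the background. Section \ref{sec_exist} states the theorems and constructs the hypersurfaces, and Section \ref{sec_example} gives an example. Regularity is proved in Section \ref{sec_geom}. Section \ref{sec_lower} treats some lower dimensionalities, Section \ref{sec_disc} discusses consequences and limits, and Section \ref{sec_concl} concludes.

\section{Definitions and Background}\label{sec_def}

\subsection{Self-Consistency}

Throughout, $d\geq 2$. The letters $c$ and $C$ denote positive constants which depend only on $d$.

\begin{assumption}\label{as_density}
The random vector $X\in\R^d$ has a density $\rho$, and $\E|X|^2<\infty$.
\end{assumption}

\begin{assumption}\label{as_lip}
The function $\rho$ is positive and locally Lipschitz on a convex open set $\Omega\subseteq\R^d$, and it vanishes outside $\Omega$.
\end{assumption}

\begin{definition}[Self-consistency \cite{HS,TF}]
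A set $\M\subset\R^d$ is self-consistent if $X$ almost surely has a unique nearest point $Y$ in $\M$, and $\E[X\,|\,Y]=Y$. Its error is $\E|X-Y|^2$. A principal hypersurface is a self-consistent embedded $C^1$ submanifold of dimension $d-1$.
\end{definition}

\subsection{Signed Distance Functions and Rays}

\begin{definition}[Signed distance function]
A $1$-Lipschitz function $u:\R^d\to\R$ is a signed distance function if $Z:=\{u=0\}$ is nonempty and $|u|=\dist(\cdot,Z)$. For almost every $x\notin Z$, the vector $\nu:=\nabla u(x)$ has length one, and $y:=x-u(x)\nu$ is the unique nearest point to $x$ in $Z$. We regard $y$ and $\nu$ as functions of $x$, with $y=x$ on $Z$.
\end{definition}

A \emph{ray} of a $1$-Lipschitz function is a maximal open segment, possibly unbounded, along which the function increases with unit speed. Distinct rays are disjoint.

\begin{lemma}[Needle decomposition {\cite{EG,CFM}, \cite[Theorems 1.4 and 1.5]{Kl}}]\label{lem_needle}
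Let $u:\R^d\to\R$ be $1$-Lipschitz.
\begin{enumerate}
\item The endpoints of the rays form a Lebesgue null set. The Lebesgue measure on the union of the rays disintegrates into measures $J(t)\,dt$ on the rays. Here $t$ is arc length, and $J^{1/(d-1)}$ is positive and concave on almost every ray.
\item Let $\int(1+|x|)|f|<\infty$ and $\int f=0$. If $u$ maximizes $\int vf$ among $1$-Lipschitz functions $v$, then $f=0$ almost everywhere outside the rays, and $\int fJ\,dt=0$ on almost every ray.
\end{enumerate}
\end{lemma}

For a signed distance function, almost every $x\notin Z$ therefore lies on a ray. This ray is determined by $(y,\nu)$. It has the form $\{y+t\nu \,|\, -l_-<t<l_+\}$ with $l_\pm\geq0$, and $u=t$ on it.

\begin{definition}[Balanced function]
Let $\rho\geq0$ be locally integrable. A signed distance function $u$ is balanced for $\rho$ if
\begin{align}\label{eq_balanced}
\int u(x)\,g(y,\nu)\,\rho(x)\,dx=0,
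\end{align}
with absolute convergence, for every bounded Borel function $g$ of bounded support.
\end{definition}

By Lemma \ref{lem_needle}, a balanced function satisfies $\int t\rho J\,dt=0$ on almost every ray. Under Assumption \ref{as_density}, taking $g=V(y)\cdot\nu$ for arbitrary vector fields $V$ shows that its zero set is self-consistent.

If $u$ is $1$-Lipschitz and $u(y\pm s\nu)=\pm s$, where $|\nu|=1$ and $s>0$, then
\begin{align}\label{eq_balls}
|u(x)-\nu\cdot(x-y)|\leq\frac{|x-y|^2}{2s}\qquad\text{for all }x.
\end{align}
Indeed, $\pm u(x)\geq s-|x-y\mp s\nu|\geq\pm\nu\cdot(x-y)-|x-y|^2/(2s)$.

\subsection{Densities on a Segment}

\begin{lemma}[Moments of a needle]\label{lem_1d}
Let $J$ be a probability density with mean zero on a bounded interval $(-l_-,l_+)$. Suppose that $J^{1/(n-1)}$ is positive and concave, where $n\geq2$ is an integer. Then $1/n\leq l_+/l_-\leq n$ and $\int t^2J\,dt\leq l_+l_-/3$.
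\end{lemma}
\begin{proof}
The density $J$ is a marginal of a convex body of revolution in $\R^n$. The first claim is thus the classical fact that the centroid of a convex body divides its width in a ratio of at most $n$.

For the second claim, move the interval to $(-1,1)$ and call the mean $m$. We must bound the variance by $(1-m^2)/3$. Let $J_\beta\propto e^{\beta t}$ be the density with the same mean, where $\beta\geq0$ by symmetry. As $J$ is log-concave, $J-J_\beta$ is nonnegative on an interval with ends $t_1,t_2$ and nonpositive outside it. Hence $\int(t-t_1)(t-t_2)(J-J_\beta)\leq0$, so the variance of $J$ is at most that of $J_\beta$. For $J_\beta$, we have $m(\beta)=\coth\beta-1/\beta$, the variance is $m'(\beta)$, and $1-m^2=m'+2m/\beta$. Since $m/\beta=\sum_{j\geq1}2/(\beta^2+\pi^2j^2)$ decreases, $m'\leq m/\beta$. This gives $3m'\leq1-m^2$.
\end{proof}

\section{Construction of Principal Hypersurfaces}\label{sec_exist}

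\subsection{Main Results and Main Idea}

\begin{theorem}[Arbitrary densities]\label{thm_general}
Under Assumption \ref{as_density}, there is a closed self-consistent set $Z$ with $\mathbb{P}(X\in Z)=0$. Almost surely, the nearest point $Y$ is the contact point of two externally tangent open balls which miss $Z$. The law of $Y$ is carried by countably many embedded $C^{1,1}$ hypersurfaces, and it is absolutely continuous with respect to the Hausdorff measure $\mathcal{H}^{d-1}$.
\end{theorem}

Let $\lambda_1\geq\dots\geq\lambda_d$ be the eigenvalues of the covariance matrix of $X$. Let $Q_k:=\inf_{\#A\leq k}\E\dist(X,A)^2$ be the optimal $k$-means error, which tends to zero as $k\to\infty$.

\begin{theorem}[Principal hypersurfaces]\label{thm_main}
There is $\alpha=\alpha(d)>0$ with the following property. Under Assumptions \ref{as_density} and \ref{as_lip}, there are orientable principal hypersurfaces $\M_1,\M_2,\ldots\subset\Omega$, locally of class $C^{1,\alpha}$, such that:
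\begin{enumerate}
\item The error $\sigma_k^2$ of $\M_k$ satisfies $0<\sigma_k^2\leq Q_k$, and $\sigma_k^2\geq\lambda_k$ for $k\leq d$. In particular, infinitely many of the $\M_k$ are distinct.
\item The set $\Omega\cap\overline{\M_k}\setminus\M_k$ has Hausdorff dimension at most $d-2$.
\item The set $\Omega\cap\overline{\M_1}\setminus\M_1$ is empty if $d\leq3$. It has Hausdorff dimension at most $d-4$ if $d\geq4$.
\end{enumerate}
\end{theorem}

The idea is to look for the signed distance to the hypersurface, and to maximize its variance rather than minimize it. Let $\K$ be the set of $1$-Lipschitz functions with $\int u\rho=0$, regarded as a subset of $L^2(\rho)$. It is convex and symmetric. It is compact by the Arzel\`a--Ascoli theorem and the bound $|u(x)|\leq|x|+\E|X|$. We call $u\in\K$ \emph{critical} if
\begin{align}\label{eq_critical}
\langle u,v-u\rangle\leq0\qquad\text{for all }v\in\K.
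\end{align}
A critical function is an optimal transport potential between the positive and negative parts of $u\rho$. The mass balance along its rays turns out to be self-consistency.

\subsection{Critical Points of the Variance}

\begin{proposition}[On self-consistency]\label{prop_critical}
Every nonzero critical element of $\K$ is represented by a balanced signed distance function.
\end{proposition}
\begin{proof}
By Eq. (\ref{eq_critical}), Lemma \ref{lem_needle}(2) applies with $f=u\rho$. So $\rho$-almost every $x$ with $u(x)\neq0$ lies on a ray of positive $\rho J$-mass on which $\int u\rho J\,dt=0$. The function $u$ changes sign on this ray. Hence $|u(x)|=\dist(x,Z)$, where $Z=\{u=0\}$.

The function $\operatorname{sign}(u)\dist(\cdot,Z)$ is $1$-Lipschitz, because a segment between points of opposite signs meets $Z$. It represents the same element of $\K$. Applying Lemma \ref{lem_needle}(2) to this representative gives Eq. (\ref{eq_balanced}), since $(y,\nu)$ is constant on each ray.
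\end{proof}

\begin{proposition}[On multiplicity]\label{prop_minmax}
Define
\begin{align*}
\sigma_k^2:=\sup_\gamma\min_{\theta\in S^{k-1}}\|\gamma(\theta)\|^2,
\end{align*}
where $\gamma$ ranges over the odd continuous maps $S^{k-1}\to\K$. There is a critical $u_k$ with $\|u_k\|^2=\sigma_k^2$, and $u_1$ maximizes the norm on $\K$. The numbers $\sigma_k^2$ satisfy the bounds in Theorem \ref{thm_main}(1).
\end{proposition}
\begin{proof}
Let $Tu$ be the point of $\K$ nearest to $2u$. The map $T$ is odd and continuous, and its fixed points are the critical functions. From $\langle2u-Tu,u-Tu\rangle\leq0$, we get
\begin{align*}
\|Tu\|^2\geq\|u\|^2+3\|Tu-u\|^2\qquad\text{for }u\in\K.
\end{align*}
Choose $\gamma$ with $\min\|\gamma\|^2\geq\sigma_k^2-\delta$. Since $T\circ\gamma$ is also admissible, some $u=\gamma(\theta)$ has $\|Tu\|^2\leq\sigma_k^2$. Then $\sigma_k^2-\delta\leq\|u\|^2\leq\sigma_k^2$ and $3\|Tu-u\|^2\leq\delta$. Letting $\delta\to0$ and using compactness gives $u_k$.

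The span of $\K$ is infinite-dimensional, so $\K$ contains a small $(k-1)$-sphere centered at zero. Thus $\sigma_k>0$. The functions $\theta\cdot(x-\E X)$, with $\theta$ a unit vector in the span of the first $k$ eigenvectors, give $\sigma_k^2\geq\lambda_k$.

Finally, fix at most $k$ points $a_i$ and their Voronoi cells $V_i$. The numbers $\int_{V_i}\gamma(\theta)\rho$ sum to zero. By the Borsuk--Ulam theorem, they all vanish for some $u=\gamma(\theta)$. Then
\begin{align*}
\|u\|^2\leq\sum_i\int_{V_i}(u-u(a_i))^2\rho\leq\sum_i\int_{V_i}|x-a_i|^2\rho,
\end{align*}
which proves $\sigma_k^2\leq Q_k$.
\end{proof}

From now on, $u_k$ denotes the balanced representative.

\subsection{The Maximizer at Small Scales}

For a zero $p$ of $u$, put $u_{p,r}(x):=u(p+rx)/r$. A \emph{blow-up} of $u$ at $p$ is a locally uniform limit of $u_{p,r_j}$ with $r_j\to0$. A $1$-Lipschitz function $v$ is \emph{locally maximal} if $\int(\tilde v^2-v^2)\,dx\leq0$ for every $1$-Lipschitz $\tilde v$ which equals $v$ outside a compact set.

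\begin{lemma}\label{lem_max}
Let $p$ be a zero of $u_1$ and a Lebesgue point of $\rho$, with $\rho(p)>0$. Every blow-up of $u_1$ at $p$ is locally maximal. So is every blow-up of a locally maximal function.
\end{lemma}
\begin{proof}
Let $v_j\to v$ be the rescaled functions, and let $\tilde v=v$ outside an open ball $B$. On $\overline B$, set
\begin{align*}
v_j^+(x):=\min_{z\in\partial B}\big(v_j(z)+|x-z|\big),\qquad v_j^-(x):=\max_{z\in\partial B}\big(v_j(z)-|x-z|\big).
\end{align*}
Define $\tilde v_j:=\max(v_j^-,\min(\tilde v,v_j^+))$ in $B$ and $\tilde v_j:=v_j$ outside $B$. These functions are $1$-Lipschitz and converge to $\tilde v$ uniformly on $B$. After undoing the rescaling, replacing $v_j$ by $\tilde v_j$ changes the variance of $u_1$ by
\begin{align*}
r_j^{d+2}\Big(\rho(p)\int(\tilde v^2-v^2)\,dx+o(1)\Big)-O(r_j^{2d+2}).
\end{align*}
This cannot be positive. The second claim follows from the same competitors.
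\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_general}]
Let $Z=\{u_1=0\}$, which is self-consistent. At a Lebesgue density point of $Z$, every blow-up is the zero function, and this function is not locally maximal. By Lemma \ref{lem_max}, $\mathbb{P}(X\in Z)=0$. Hence $X$ almost surely lies on a ray which crosses $Z$ at $Y$. So $Y$ belongs to one of the closed sets
\begin{align*}
Z_j:=\{y \,|\, u_1(y\pm\nu/j)=\pm1/j\text{ for some unit vector }\nu\},
\end{align*}
and the balls $B(y\pm\nu/j,1/j)$ miss $Z$. For two such pairs $(y,\nu)$ and $(y',\nu')$, the Lipschitz condition gives $|y-y'\pm(\nu+\nu')/j|\geq2/j$. Adding the squares gives $|\nu-\nu'|\leq j|y-y'|$. Also, Eq. (\ref{eq_balls}) gives $|\nu\cdot(y'-y)|\leq j|y-y'|^2/2$. By Whitney's extension theorem \cite[Chapter VI]{St}, some $C^{1,1}$ function vanishes on $Z_j$ and has gradient $\nu$ there. Thus $Z_j$ lies in a $C^{1,1}$ hypersurface. Finally, $(y,t)\mapsto y+t\nu$ is locally Lipschitz on $Z_j\times\R$. So the lines through an $\mathcal{H}^{d-1}$-null subset of $Z_j$ form a Lebesgue null set.
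\end{proof}

\section{A Numerical Example}\label{sec_example}

Let $X$ be a standard Gaussian vector in $\R^2$. The Gaussian Poincar\'e inequality gives $\sigma_1^2\leq1$, so $\sigma_1^2=\sigma_2^2=1$. This value is attained by $u=x_1$, whose zero set is a line.

The function $u=|x|-\sqrt{\pi/2}$ is also balanced. Its rays are the half-lines from the origin, and $\E|X|=\sqrt{\pi/2}$. Its zero set is a principal circle with error $2-\pi/2\approx0.43$.

By reflection symmetry, $u=\operatorname{sign}(x_1x_2)\min(|x_1|,|x_2|)$ is balanced too, with error $1-2/\pi\approx0.36$. Its zero set is the union of the two axes. Thus balanced functions can have singular sets of dimension $d-2$, and Theorem \ref{thm_main}(3) has to use maximality.

\section{Geometrical Characteristics of the Principal Hypersurfaces}\label{sec_geom}

In this section, $\rho$ satisfies Assumption \ref{as_lip} but need not be integrable, so $\rho\equiv1$ is allowed. The function $u$ is balanced for $\rho$ and does not vanish identically on $\Omega$. We work in a ball $B(p_0,10r_0)\subset\Omega$ on which $\log\rho$ is $(\eta/r_0)$-Lipschitz. The constant $\eta=\eta(d)\leq1/100$ is fixed in Lemma \ref{lem_growth}. Every $p_0\in\Omega$ has such a ball, and $r_0$ is arbitrary when $\rho\equiv1$.

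\subsection{Tangent Hyperspheres}

A hypersphere which touches $Z$ on one side forces a comparable one on the other side.

\begin{lemma}\label{lem_two}
Let $y\in Z\cap B(p_0,5r_0)$ and $u(y+s\nu)=s$, where $|\nu|=1$ and $0<|s|\leq r_0$. Then
\begin{align}\label{eq_two}
|u(x)-\nu\cdot(x-y)|\leq C|x-y|^2/|s|\qquad\text{for all }x.
\end{align}
\end{lemma}
\begin{proof}
By symmetry, let $s>0$. The point $y+s\nu/2$ has $y$ as its unique nearest zero. Approximate it by points on rays which satisfy Lemma \ref{lem_needle}(1) and $\int t\rho J\,dt=0$. The data $(y_j,\nu_j)$ of these rays converge to $(y,\nu)$, and eventually $l_+\geq s/3$.

Suppose that $l_-\leq s/3$ on such a ray. Concavity gives $J(t)\geq4^{1-d}J(t')$ for $-l_-<t'<0<t<s/6$. On this range, $\rho$ varies by a factor of at most two. The inequality $\int_0^{s/6}t\rho J\leq\int_{-l_-}^0|t|\rho J$ then gives $l_-\geq cs$. In the limit, $u(y\pm cs\nu)=\pm cs$, and Eq. (\ref{eq_balls}) applies.
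\end{proof}

Fix $p\in Z\cap B(p_0,2r_0)$ and $r>0$. In \emph{rescaled coordinates}, we write $u$ for $u_{p,r}$ and $Z$ for its zero set. This function is balanced for $\tilde\rho(x):=\rho(p+rx)/\rho(p)$. Define
\begin{align*}
h(x):=\tfrac12\big(|x|^2-u(x)^2\big)=\max_{z\in Z}\big(x\cdot z-\tfrac12|z|^2\big).
\end{align*}
The function $h$ is convex, $0\leq h\leq|x|^2/2$, and $\nabla h=y$ almost everywhere. With $\varphi(s):=(1-s)_+^2$, put
\begin{align*}
S:=\{h<1\},\qquad L=L(p,r):=\sup_{x\in S}|x|,\qquad I=I(p,r):=\int\varphi(h)\,dx.
\end{align*}
The product $rL(p,r)$ is nondecreasing in $r$. By convexity, $L(p,\cdot)$ is either identically infinite, or finite and continuous. The next lemma shows that $L$ measures flatness.

\begin{lemma}\label{lem_flat}
Let $4\leq R\leq r_0/r$. In rescaled coordinates, suppose that either $L\geq R$, or some point with $|u|\geq R/4$ has a nearest zero in $B(0,2)$. Then there is a unit vector $e$ with
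\begin{align}\label{eq_flat}
|u(x)-e\cdot x|\leq C(1+|x|^2)/R\qquad\text{for all }x.
\end{align}
Moreover, $L(p',r)\geq cR$ for every zero $p'\in B(p,r)$ of the original function.
\end{lemma}
\begin{proof}
If $L\geq R$, choose $x_0$ with $|x_0|=R$ and $h(x_0)\leq1$. Let $y$ be a nearest zero to $x_0/2$. Then
\begin{align*}
1\geq x_0\cdot y-\tfrac12|y|^2=2h(x_0/2)+\tfrac12|y|^2.
\end{align*}
So $|y|<2$ and $u(x_0/2)^2\geq R^2/4-1\geq R^2/16$. Hence the second hypothesis holds in both cases. Apply Eq. (\ref{eq_two}) with $|s|=R/4$, and put $e:=\nu$. Its value at $x=0$ gives $|e\cdot y|\leq C/R$, and Eq. (\ref{eq_flat}) follows.

Let $z'=(p'-p)/r$. Then $|e\cdot(z-z')|\leq C(1+|z-z'|^2)/R$ for all $z\in Z$. So the function $h$ centered at $p'$ is at most $1/2$ at $cRe$.
\end{proof}

Suppose now that $L<\infty$. Define
\begin{align*}
w:=(x-y)\cdot y=h-\tfrac12|y|^2=2h-x\cdot\nabla h,\qquad G:=\varphi'(h)-\varphi'(\tfrac12|y|^2).
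\end{align*}
Since $\varphi'$ is nondecreasing and $2$-Lipschitz, we have $G^2\leq2Gw$. As $r\,\partial_rh=-w$, the function $I$ is locally Lipschitz in $r$, and almost everywhere
\begin{align}\label{eq_derivative}
rI'=-\int\varphi'(h)\,w\,dx.
\end{align}
We also have
\begin{align}\label{eq_basic}
cL\leq I\leq CL^d,\qquad |S|+\int|\varphi'(h)|(1+|w|)\,dx\leq CI.
\end{align}
Indeed, $S$ is convex and contains $B(0,1)$, and $h\leq1/2$ on $S/2$. For the last integral, use $|w|\leq2h+x\cdot\nabla h$ and $\int|\varphi'(h)|\,x\cdot\nabla h\,dx=d\cdot I$.

\subsection{Smoothness at Flat Points}

\begin{lemma}[Improvement of flatness]\label{lem_growth}
There are $\eta$, $K_0$, and $\alpha\in(0,1)$, depending only on $d$, such that $K_0\leq L\leq r_0/r$ implies $I\leq CL$ and, almost everywhere, $rI'\leq-\alpha I$.
\end{lemma}
\begin{proof}
We use rescaled coordinates, with $e$ given by Eq. (\ref{eq_flat}) for $R=L$.

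\emph{Step 1: The shape of $S$.} Let $z'$ be a unit vector orthogonal to $e$. If $K_0$ is large, $u$ has opposite signs at $z'\pm(C/L)e$. So there is $z\in Z$ with $|z-z'|\leq C/L$. For $x\in S$, the inequalities $x\cdot z-|z|^2/2<1$ and $|x|\leq L$ give $x\cdot z'\leq C_1$, where $C_1=C_1(d)$. Thus $S$ lies in the cylinder of radius $C_1$ around $\R e$, and $I\leq CL$.

On $S$, the numbers $|u|$, $|x|$, and $|e\cdot x|$ differ by at most $C$. Let $x\in S$ with $|x|\geq C_1+2$, and put $\bar x:=(C_1+2)x/|x|$. The function $u$ has no zero between $\bar x$ and $x$, because $Z\cap S\subset B(0,2)$. Also $|e\cdot\bar x|\geq2$, so Eq. (\ref{eq_flat}) shows that $u(\bar x)$ has the sign of $e\cdot\bar x$ if $K_0$ is large. Therefore $|u-e\cdot x|\leq C$ on $S$.

The function $\varphi(h)$ is unimodal on each line parallel to $e$, so $\int|\partial_e\varphi(h)|\,dx\leq C$. Integration by parts gives
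\begin{align}\label{eq_vertical}
I=-\int(e\cdot x)\,\partial_e\varphi(h)\,dx\leq C+\Big|\int\varphi'(h)\,u\,(e\cdot y)\,dx\Big|.
\end{align}

\emph{Step 2: A pointwise bound.} By Eq. (\ref{eq_flat}), $|e\cdot y|\leq C(1+|y|^2)/L$. By convexity, $|u|\leq|x|\leq L\max(1,h)$. Since $w=h-|y|^2/2$, it follows that
\begin{align}\label{eq_pointwise}
|u\,(e\cdot y)|\leq C(1+|w|)\qquad\text{wherever }\min(h,\tfrac12|y|^2)<1.
\end{align}
Outside this region, both $\varphi'(h)$ and $G$ vanish.

\emph{Step 3: Using the balance.} Put $D:=\int Gw\tilde\rho\geq0$. Since $w=u\,(\nu\cdot y)$, Eq. (\ref{eq_balanced}) gives
\begin{align*}
\int\varphi'(h)\,w\,\tilde\rho=D,\qquad\int\varphi'(h)\,u\,(e\cdot y)\,\tilde\rho=\int G\,u\,(e\cdot y)\,\tilde\rho.
\end{align*}
We have $|\tilde\rho-1|\leq3\eta$ on $2S$. So Eqs. (\ref{eq_derivative})--(\ref{eq_pointwise}) give
\begin{align*}
rI'\leq-D+C\eta I,\qquad I\leq C+C\eta I+CD+C\int|G|\tilde\rho.
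\end{align*}
The set $\{h<2\}\subset2S$ has $\tilde\rho$-mass at most $CI$. By $G^2\leq2Gw$, it contributes at most $C\sqrt{ID}$ to the last integral. Where $h\geq2$ and $G\neq0$, we have $w\geq1$, so the remaining contribution is at most $D$. If $K_0$ is large and $\eta$ is small, we obtain $D\geq cI$, with $c$ independent of $\eta$. Decreasing $\eta$ once more finishes the proof.
\end{proof}

\begin{proposition}[On smoothness]\label{prop_smooth}
There is $K=K(d)\geq4$ with the following property. Let $p\in Z\cap B(p_0,r_0)$, and suppose that $L(p,r_1)>K$ for some $r_1\leq r_0/K$. Then $L(p',r)\to\infty$ as $r\to0$, for all $p'\in Z$ near $p$. Near $p$, the set $Z$ is an embedded $C^{1,\alpha}$ hypersurface with continuous unit normal $\nabla u$.
\end{proposition}
\begin{proof}
Let $p'\in Z\cap B(p,r_1)$. By Lemma \ref{lem_flat}, $L(p',r_1)\geq cK$. We claim that
\begin{align}\label{eq_decay}
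L(p',r)\geq cK(r_1/r)^\alpha\qquad\text{for }0<r\leq r_1.
\end{align}
This is clear if $rL(p',r)\geq r_0$. Otherwise, let $r_2\in[r,r_1]$ be the largest radius with $r_2L(p',r_2)\leq r_0$. Either $r_2=r_1$ or equality holds. In both cases, $I(p',r_2)\geq cKr_1/r_2$. If $K$ is large, Eq. (\ref{eq_basic}) gives $L\geq K_0$ whenever $I$ is at least half of this lower bound. By Lemma \ref{lem_growth} and continuity, $I$ keeps increasing as the radius decreases from $r_2$, and $I(p',r)\geq(r_2/r)^\alpha I(p',r_2)$. Since $I\leq CL$, the claim follows.

By Eq. (\ref{eq_decay}) and Lemma \ref{lem_flat}, there are unit vectors $e(p',r)$ such that
\begin{align*}
|u(p'+x)-e(p',r)\cdot x|\leq Cr(r/r_1)^\alpha\qquad\text{for }|x|\leq r\leq r_1.
\end{align*}
Comparing the radii $r$ and $r/2$ shows that $e(p',r)$ converges, at the rate $(r/r_1)^\alpha$, to a unit vector. This vector is $\nabla u(p')$. Comparing two centers at twice their distance shows that it is $\alpha$-H\"older in $p'$. So the chords of $Z$ near $p$ are almost orthogonal to $\nabla u(p)$. Also, $u$ changes sign near $p$ along every nearby line parallel to $\nabla u(p)$. Hence $Z$ is locally a $C^{1,\alpha}$ graph.
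\end{proof}

We call $p\in Z\cap\Omega$ \emph{regular} if $L(p,r)\to\infty$ as $r\to0$, and \emph{singular} otherwise. The regular points form a relatively open subset of $Z$. By Lemma \ref{lem_flat}, every point of $Z\cap\Omega$ which is nearest to some point outside $Z$ is regular. At a singular point $p\in B(p_0,r_0)$, we have
\begin{align}\label{eq_singular}
L(p,r)\leq K\qquad\text{for all }r\leq r_0/K.
\end{align}

\subsection{Singular Points}

Put $N(p,r):=I(p,r)-\int\varphi(|x|^2/2)\,dx$ and $\zeta(x):=(1-|x|^2/2)_+$. Since $h=|x|^2/2-u^2/2$ and $\varphi$ is convex, we have $N\geq\int\zeta u^2\,dx\geq0$ in rescaled coordinates.

\begin{lemma}[Monotonicity formula]\label{lem_mono}
If $p\in B(p_0,r_0)$ is singular, then $e^{-Cr/r_0}N(p,r)$ is nonincreasing for $0<r\leq cr_0$. The limit $\Theta(p):=N(p,0+)$ is finite and positive.
\end{lemma}
\begin{proof}
We use rescaled coordinates. By Eq. (\ref{eq_singular}) and Lemma \ref{lem_flat}, there is $\Lambda=\Lambda(d)$ such that, for $r\leq cr_0$,
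\begin{align}\label{eq_short}
|y|<2\quad\Longrightarrow\quad|u(x)|\leq\Lambda.
\end{align}
Apply Eq. (\ref{eq_balanced}) with $g=\varphi'(|y|^2/2)(\nu\cdot y)/\tilde\rho(y)$. Together with Eq. (\ref{eq_derivative}), this gives
\begin{align}\label{eq_mono}
rI'=-\int Gw\,dx-\int\varphi'(\tfrac12|y|^2)\,w\Big(1-\frac{\tilde\rho(x)}{\tilde\rho(y)}\Big)dx\leq C\frac{r}{r_0}\int\zeta(y)\,u(x)^2\,dx.
\end{align}

We bound the last integral by $CN$. Fix $x\notin Z$ with $\zeta(y)>0$. Put $\theta:=c_1|u(x)|\leq1/2$, where $c_1=c_1(d)$ is small. On the ball $B((1-\theta)y,\theta)$, we have $|z-y|\leq3\theta$. We also have $\zeta(z)\geq\zeta(y)/2$ there, since $\zeta$ is concave on its support. The part of this ball where $|\nu\cdot(z-y)|\geq\theta/2$ has volume at least $c\theta^d$. On this part, Eq. (\ref{eq_two}) gives $\theta/4\leq|u(z)|\leq3\theta$. Therefore
\begin{align*}
\zeta(y)\,u(x)^2\leq C\int_{\{z\,:\,|x-z|<C|u(z)|\}}\zeta(z)\,|u(z)|^{2-d}\,dz.
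\end{align*}
Integrating in $x$ gives $\int\zeta(y)u^2\,dx\leq C\int\zeta u^2\,dz\leq CN$. Thus $N'\leq CN/r_0$, which is the monotonicity. The limit is finite by Eqs. (\ref{eq_basic}) and (\ref{eq_singular}).

If $\Theta(p)=0$, monotonicity shows that $u$ vanishes on $B(p,cr_0)$. Conversely, every interior point of $Z\cap\Omega$ is singular with $\Theta=0$. Since the radius $cr_0$ is locally uniform, the interior of $Z\cap\Omega$ is closed in $\Omega$. It is not all of $\Omega$, so it is empty. Hence $\Theta(p)>0$.
\end{proof}

It follows that $Z\cap\Omega$ is Lebesgue null. Indeed, a density point of $Z$ in $\Omega$ would be singular with $\Theta=0$.

\begin{definition}[Singular cone]
A singular cone is a nonzero, positively $1$-homogeneous signed distance function which is balanced for $\rho\equiv1$ and for which $\{h<1\}$ is bounded.
\end{definition}

\begin{proposition}[On singular points]\label{prop_singular}
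Every blow-up at a singular point is a singular cone. If the singular set has positive $\mathcal{H}^s$ measure, where $s\geq0$, then some iterated blow-up is a singular cone which is translation invariant along a subspace of dimension at least $s$. The singular set has Hausdorff dimension at most $d-2$.
\end{proposition}
\begin{proof}
Let $u_{p,r_j}\to v$. Passing nearest zeros to the limit shows that $v$ is a signed distance function. It also shows that $(y,\nu)$ converges almost everywhere on $\{v\neq0\}$. For continuous $g$ of bounded support, the integrands in Eq. (\ref{eq_balanced}) are supported in a fixed ball, by Eq. (\ref{eq_short}) at a suitable multiple of the scale $r_j$. Dominated convergence shows that $v$ is balanced for $\rho\equiv1$, first for continuous $g$ and hence for Borel $g$.

The bound (\ref{eq_singular}) passes to the limit, also with converging centers. So $0$ is singular for $v$, and every limit of singular points of $u_{p,r_j}$ is singular for $v$. Moreover, $v$ has $N(0,r)=\Theta(p)>0$ for all $r$. For constant density, Eq. (\ref{eq_mono}) reads $rI'=-\int Gw\,dx$. So $Gw=0$ almost everywhere, at almost every scale. As $\varphi'$ is strictly increasing on $[0,1]$, large scales give $w=0$ almost everywhere. Hence $h$ is $2$-homogeneous, and $v$ is a singular cone.

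The second claim is now Federer's dimension reduction \cite{Fe}, \cite[Appendix A]{Sim}. At a point where the singular set has positive upper density for the Hausdorff content $\mathcal{H}^s_\infty$, the convergence of singular points gives a blow-up whose singular set again has positive $\mathcal{H}^s$ measure. Suppose that its subspace of translation invariance has dimension less than $s$. We can then choose the next point outside this subspace. By homogeneity, the next blow-up gains one invariant direction. We repeat until the dimension is at least $s$.

Finally, a nonzero homogeneous signed distance function of one variable has $|v|=|x|$, and hence $h=0$, on a half-line. So no singular cone is invariant along a hyperplane.
\end{proof}

\subsection{Instability of Cones in Low Dimensions}

Let $n:=\min(d,3)$, and write $x=(x',x'')\in\R^n\times\R^{d-n}$. Suppose that a singular cone $v$ depends only on $x'$. Taking products as test functions in Eq. (\ref{eq_balanced}) shows that $v$ is also a singular cone on $\R^n$.

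On $\R^n$, homogeneity gives $w=0$, so $y\cdot\nu=0$ and $h=|y|^2/2$ almost everywhere. The function $b:=\sqrt{2h}=|y|$ is a constant multiple of the gauge of the bounded convex set $\{h<1\}$. It is Lipschitz and constant on almost every ray, and $\nabla b=y/|y|$ is a unit vector orthogonal to $\nu$.

Pick a point uniformly in $\{b<1\}\subset\R^n$ and divide it by its value of $b$. Write the result as $y+t\nu$, with $|y|=1$, and let $(-l_-,l_+)$ be the parameter interval of its ray. In this subsection, $\E$ refers to this random point. We claim that
\begin{align}\label{eq_moments}
\E y=0,\qquad\E\nu=0,\qquad\E\,yy^\top=\mathrm{Id}/n.
\end{align}
To see this, integrate the gradients of $e^{-h}$, $ve^{-h}$, and $x_ie^{-h}$ over $\R^n$. Since $h$ is a function of $y$, the balance gives
\begin{align*}
\int ye^{-h}=0,\qquad\int\nu e^{-h}=\int vye^{-h}=0,\qquad\mathrm{Id}\int e^{-h}=\int xy^\top e^{-h}=\int yy^\top e^{-h}.
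\end{align*}
Polar coordinates with radial variable $b$ give Eq. (\ref{eq_moments}).

\begin{lemma}[Stability inequality]\label{lem_stab}
If $v$ is locally maximal on $\R^d$, then $\E[t^2(1-e\cdot\nu)^2]\geq4/n^2$ for every $e\in\R^n$.
\end{lemma}
\begin{proof}
Let $\psi$ be a smooth function of $(b,x'')$ with compact support in $(0,\infty)\times\R^{d-n}$. Fix $\delta>0$, and put $\chi:=(1+\delta)|\nabla\psi|^2$. This is again a smooth function of $(b,x'')$. For small $\varepsilon>0$, define
\begin{align*}
s(x):=\varepsilon\psi+\tfrac12\varepsilon^2\chi\,(e\cdot x-v),\qquad\tilde v\big(x+s(x)e\big):=v(x)+s(x).
\end{align*}
The map $x\mapsto x+s(x)e$ is a bi-Lipschitz homeomorphism, and $\tilde v=v$ outside a compact set.

We check that $\tilde v$ is $1$-Lipschitz. Almost everywhere, $\nabla s=a+\frac12\varepsilon^2\chi(e-\nu)$, where $a\perp\nu$. Since $|\nabla\chi|=O(|\nabla\psi|)$, we have $|a|\leq\varepsilon(1+O(\varepsilon))|\nabla\psi|$. For a vector $\xi$, let $A$ be the length of its component orthogonal to $\nu$, and let $B:=(e-\nu)\cdot\xi$. Then
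\begin{align*}
|\xi+(\nabla s\cdot\xi)e|^2-\big((\nu+\nabla s)\cdot\xi\big)^2&=A^2+2(\nabla s\cdot\xi)B+(|e|^2-1)(\nabla s\cdot\xi)^2\\
&\geq(1-2|a|^2)A^2-2|a|A|B|+\varepsilon^2\chi\big(1-\tfrac12\varepsilon^2\chi\big)B^2.
\end{align*}
For small $\varepsilon$, this quadratic form is nonnegative because $\delta>0$. So $|\nabla\tilde v|\leq1$ almost everywhere.

Change variables, and use the identity $\partial_e(v^2s+vs^2+s^3/3)=(v+s)^2\partial_es+(2vs+s^2)\,e\cdot\nu$. Local maximality gives
\begin{align*}
0\geq\int(\tilde v^2-v^2)=\int\big((v+s)^2(1+\partial_es)-v^2\big)=\int(1-e\cdot\nu)(2vs+s^2).
\end{align*}
Here $e\cdot x-v=e\cdot y-v(1-e\cdot\nu)$, and $\psi$ and $\chi$ are functions of $y$. By Eq. (\ref{eq_balanced}), the terms which are linear in $v$ integrate to zero. Dividing by $\varepsilon^2$, and letting first $\varepsilon\to0$ and then $\delta\to0$, we get
\begin{align*}
\int(1-e\cdot\nu)\,\psi^2\leq\int v^2(1-e\cdot\nu)^2\,|\nabla\psi|^2.
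\end{align*}
Take $\psi=\psi_0(b)\psi_1(x''/T)$ and let $T\to\infty$. In polar coordinates, using $\E\nu=0$, this becomes
\begin{align*}
\int_0^\infty\psi_0^2\,b^{n-1}\,db\leq\E[t^2(1-e\cdot\nu)^2]\int_0^\infty(\psi_0')^2\,b^{n+1}\,db.
\end{align*}
The infimum of the ratio of the second integral to the first is the Hardy constant $n^2/4$. It is approached by cutting off $b^{-n/2}$ slowly in $\log b$. The lemma follows.
\end{proof}

\begin{proposition}[On the absence of singular cones]\label{prop_cones}
A locally maximal singular cone cannot depend only on $n=\min(d,3)$ variables.
\end{proposition}
\begin{proof}
Suppose that it does. Put $\ell:=l_+l_-$ and $\mu:=12/n^2$. Up to a null set, $\{b<1\}$ is a union of rays. So Lemmas \ref{lem_needle} and \ref{lem_1d} apply to the conditional law of $t$ given the ray. Together with Lemma \ref{lem_stab} and $n\leq3$, they give
\begin{align}\label{eq_ell}
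(l_+-l_-)^2\leq\tfrac43\ell,\qquad\E[\ell(1-e\cdot\nu)^2]\geq\mu\quad\text{for all }e\in\R^n.
\end{align}
In particular, $T:=\E\ell\geq\mu$. In this proof, primes denote an independent copy of the random point. We estimate
\begin{align*}
W:=\E\big[\ell\ell'(1-\nu\cdot\nu')^2\big]
\end{align*}
in two ways.

\emph{Upper bound.} Put $q:=1-y\cdot y'$, $a:=\nu\cdot y'$, and $a':=\nu'\cdot y$. The Lipschitz condition between the points $y+t\nu$ and $y'+t'\nu'$ of the two closed rays reads
\begin{align*}
q-ta-t'a'+tt'(1-\nu\cdot\nu')\geq0.
\end{align*}
At opposite ends of the rays, it gives
\begin{align*}
0\leq l_+l'_-(1-\nu\cdot\nu')&\leq q-l_+a+l'_-a',\\
0\leq l_-l'_+(1-\nu\cdot\nu')&\leq q+l_-a-l'_+a'.
\end{align*}
Multiply these inequalities, and use $2l_\pm l'_\pm aa'\leq l_\pm^2a^2+(l'_\pm)^2(a')^2$. With $\Delta:=l_+-l_-$, we obtain
\begin{align*}
\ell\ell'(1-\nu\cdot\nu')^2\leq q^2-\Delta qa-\Delta'qa'+\tfrac12\Delta^2a^2+\tfrac12(\Delta')^2(a')^2.
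\end{align*}
By Eq. (\ref{eq_moments}), $\E q^2=1+1/n$. For a fixed first point, the mean of $qa$ is $-\nu\cdot y/n=0$, and the mean of $a^2$ is $1/n$. By symmetry and Eq. (\ref{eq_ell}),
\begin{align}\label{eq_upper}
W\leq1+\frac1n+\frac{\E\Delta^2}{n}\leq1+\frac1n+\frac{4T}{3n}.
\end{align}

\emph{Lower bound.} Put $m:=\E[\ell\nu]$ and $H:=\E[\ell\nu\nu^\top]$. Then $\tr H=T$ and $W=T^2-2|m|^2+\tr H^2$. Choose a unit vector $e_1$ with $m=|m|e_1$, and let $\kappa:=e_1^\top He_1$. Applying Eq. (\ref{eq_ell}) to all multiples of $e_1$ gives $|m|^2\leq\kappa(T-\mu)$. Also, $\tr H^2\geq\kappa^2+(T-\kappa)^2/(n-1)$. Hence
\begin{align}\label{eq_lower}
W\geq\frac{n}{n-1}(T-\kappa)^2-2\mu(T-\kappa)+2\mu T\geq2\mu T-\Big(1-\frac1n\Big)\mu^2.
\end{align}

Since $2\mu>4/(3n)$ and $T\geq\mu$, Eqs. (\ref{eq_upper}) and (\ref{eq_lower}) imply
\begin{align*}
\Big(1+\frac1n\Big)\mu^2-\frac{4\mu}{3n}\leq1+\frac1n.
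\end{align*}
For $n=2$, this says $23/2\leq3/2$. For $n=3$, it says $16/9\leq4/3$. Both are false.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Let $\M_k$ be the set of regular points of $u_k$. By Proposition \ref{prop_smooth}, it is an embedded $C^{1,\alpha}$ hypersurface, oriented by $\nabla u_k$. The zero set of $u_k$ is null in $\Omega$. So $X$ almost surely lies on a ray which meets $\Omega$ on both sides of the nearest zero $Y$. By convexity, $Y\in\Omega$. As $Y$ is nearest to a point outside the zero set, it is regular. Thus $Y$ is also the unique nearest point in $\M_k$, and $\M_k$ is self-consistent with error $\|u_k\|^2$.

Part (1) now follows from Proposition \ref{prop_minmax}. The set $\Omega\cap\overline{\M_k}\setminus\M_k$ consists of singular points, so part (2) follows from Proposition \ref{prop_singular}.

For part (3), all iterated blow-ups of $u_1$ are locally maximal by Lemma \ref{lem_max}. Suppose that the singular set has positive $\mathcal{H}^s$ measure for some $s\geq0$ with $s>d-4$. After a rotation, Proposition \ref{prop_singular} gives a locally maximal singular cone which depends on at most $\min(d,3)$ variables. This contradicts Proposition \ref{prop_cones}. For $d\leq3$, we may take $s=0$, so the singular set is empty.
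\end{proof}

\section{Extension to Lower Submanifold Dimensionalities}\label{sec_lower}

Higher codimension is covered when the nonlinear part of the data lies in a subspace.

\begin{corollary}\label{cor_lower}
Let $P$ be the orthogonal projection onto an affine subspace $A$ of dimension $m+1\geq2$. Suppose that $\E|X|^2<\infty$ and $\E[X\,|\,PX]=PX$, and that $PX$ satisfies Assumptions \ref{as_density} and \ref{as_lip} in $A$. Then $X$ has infinitely many self-consistent embedded $C^1$ submanifolds of dimension $m$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm_main} to $PX$ in $A$. The points $X$ and $PX$ have the same nearest point $Y$ in $\M_k$, and $\E[X\,|\,Y]=\E[PX\,|\,Y]=Y$.
\end{proof}

For example, the hypotheses hold for any signal of finite variance in $A$ plus independent isotropic Gaussian noise in $\R^d$.

\section{Discussions on the Manifold Hypothesis and Open Cases}\label{sec_disc}

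\subsection{Discussion on the Manifold Hypothesis}

Theorem \ref{thm_main} is a counterpart, for distributions, of the claim in \cite{GKC} that the manifold hypothesis holds in dimension $d-1$. Every distribution covered by the theorem is exactly a distribution on a hypersurface plus centered noise in the normal direction. The variance of this noise can be made arbitrarily small. Hence this model alone cannot be refuted by such data, and it does not determine the hypersurface. A test needs quantitative restrictions, such as the bounds on reach and volume in \cite{FMN}.

\subsection{Discussion on What Is Not Proved}

We do not prove that the hypersurfaces are connected, that they are smoother than $C^{1,\alpha}$, or that they are regular up to $\partial\Omega$. Thus the existence of a single $C^\infty$ curve, as literally defined in \cite{HS}, is not settled. The hypersurface with the best regularity, $\M_1$, has the largest error in our sequence, and the better fitting ones may have singular points. We do not know whether the bound $d-4$ is sharp. Codimension greater than one remains open outside Corollary \ref{cor_lower}.

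\section{Conclusion}\label{sec_concl}

We showed that self-consistent hypersurfaces exist without any symmetry of the distribution. Every density with finite variance has one in the rectifiable sense of Theorem \ref{thm_general}. If the density is also positive and locally Lipschitz, it has infinitely many embedded $C^{1,\alpha}$ principal hypersurfaces, with errors bounded by the $k$-means errors. In the plane and in three-dimensional space, the first of them has no singular points.

\begin{thebibliography}{99}

\bibitem{ABS} N. Alon, R. Boppana, and J. Spencer, \emph{An asymptotic isoperimetric inequality}, Geom. Funct. Anal. 8 (1998), 411--436.

\bibitem{BKB} L. Bungert, Y. Korolev, and M. Burger, \emph{Structural analysis of an $L$-infinity variational problem and relations to distance functions}, Pure Appl. Anal. 2 (2020), 703--738.

\bibitem{CFM} L. Caffarelli, M. Feldman, and R. McCann, \emph{Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs}, J. Amer. Math. Soc. 15 (2002), 1--26.

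\bibitem{DF} S. Delattre and A. Fischer, \emph{On principal curves with a length constraint}, Ann. Inst. Henri Poincar\'e Probab. Stat. 56 (2020), 2108--2140.

\bibitem{DS1} T. Duchamp and W. Stuetzle, \emph{Extremal properties of principal curves in the plane}, Ann. Statist. 24 (1996), 1511--1520.

\bibitem{DS2} T. Duchamp and W. Stuetzle, \emph{Geometric properties of principal curves in the plane}, in: Robust Statistics, Data Analysis, and Computer Intensive Methods, Lecture Notes in Statistics 109, Springer, 1996, 135--152.

\bibitem{EG} L. C. Evans and W. Gangbo, \emph{Differential equations methods for the Monge--Kantorovich mass transfer problem}, Mem. Amer. Math. Soc. 137 (1999), no. 653.

\bibitem{Fe} H. Federer, \emph{The singular sets of area minimizing rectifiable currents with codimension one and of area minimizing flat chains modulo two with arbitrary codimension}, Bull. Amer. Math. Soc. 76 (1970), 767--771.

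\bibitem{FMN} C. Fefferman, S. Mitter, and H. Narayanan, \emph{Testing the manifold hypothesis}, J. Amer. Math. Soc. 29 (2016), 983--1049.

\bibitem{GKC} B. Ghojogh, F. Karray, and M. Crowley, \emph{On manifold hypothesis: Hypersurface submanifold embedding using osculating hyperspheres}, arXiv:2202.01619 (2022).

\bibitem{HS} T. Hastie and W. Stuetzle, \emph{Principal curves}, J. Amer. Statist. Assoc. 84 (1989), 502--516.

\bibitem{KKLZ} B. K\'egl, A. Krzy\.zak, T. Linder, and K. Zeger, \emph{Learning and design of principal curves}, IEEE Trans. Pattern Anal. Mach. Intell. 22 (2000), 281--297.

\bibitem{Kl} B. Klartag, \emph{Needle decompositions in Riemannian geometry}, Mem. Amer. Math. Soc. 249 (2017), no. 1180.

\bibitem{Sim} L. Simon, \emph{Lectures on Geometric Measure Theory}, Australian National University, 1983.

\bibitem{Sims} J. Simons, \emph{Minimal varieties in Riemannian manifolds}, Ann. of Math. 88 (1968), 62--105.

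\bibitem{St} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\bibitem{TF} T. Tarpey and B. Flury, \emph{Self-consistency: A fundamental concept in statistics}, Statist. Sci. 11 (1996), 229--243.

\end{thebibliography}

\end{document}
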